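# NEARLY UNIFORM ROTATION OF A FIXED NUMBER OF VECTORS THROUGH SIGNED RANDOM PERMUTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether scrambling and a fast transform can reproduce the whole output distribution of a uniformly random rotation. Let $F$ be any real orthogonal $N\times N$ matrix with entries $O(N^{-1/2})$, such as the DCT or the Walsh–Hadamard transform. Fix $k$ and $A$, and let $N$ be large. We prove that $O(\log\log N)$ rounds of $F$ with independent signed permutations act on any $k$ given vectors like a Haar rotation: the total variation distance is at most $N^{-A}$ once Gaussian noise of relative size $N^{-A}$ is added. If some permutations are reused in mirrored order, $O(1)$ applications of $F$ and $F^T$ suffice, and the key length $O(N\log N)$ is optimal in order. With sign flipping alone, $\Omega(\log N)$ rounds are necessary.

***Index Terms*—** Random permutation, dimension reduction, Haar measure, total variation, spectral gap, information-theoretic secrecy.

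## 1. INTRODUCTION

The original proof of the Johnson–Lindenstrauss (JL) lemma [2] reduces the dimension of $x\in\mathbb R^N$ by

$$y=\sqrt{N/M}\;SHx, \tag{1}$$

where $H$ is Haar distributed on the orthogonal group $\mathrm O(N)$ and $S$ keeps $M$ coordinates. Since $H$ is expensive, Ailon and Chazelle [3] used random signs and a fast transform instead. Gan, Do and Tran [1] replaced the signs by a random permutation. They obtained the same bounds and concluded that the two devices have a similar effect. They also noted that a permutation has $N!$ possible keys, and suggested applications to security.

Later work has greatly improved the guarantees for distances [4–7], and cascades of signed permutations and fast transforms are now used as substitutes for $H$ [8]. Less is known about their output distribution. There are comparisons with Haar measure for a single coordinate [9] and for moments [10, 11]. Convergence of the whole vector is known for Kac's walk, which uses continuous random angles. One vector mixes in $O(N\log N)$ plane rotations [12], or in $O(\log N)$ parallel layers [13]. For $k$ vectors, $O(N(k+\log N)\log N)$ rotations suffice in Wasserstein distance [14].

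We study the cascade

$$U_r=P_rF\,P_{r-1}F\cdots P_1F\,P_0, \tag{2}$$

in which

- $P_0,\dots,P_r$ are independent, uniformly random signed permutation matrices;
- $F$ is a fixed real orthogonal matrix with entries $O(N^{-1/2})$, for example the DCT, the Walsh–Hadamard transform, or the Hartley form of the FFT.

For a fixed number of inputs and any fixed inverse-polynomial precision, we show that $r=O(\log\log N)$ makes $U_r$ statistically indistinguishable from $H$. A mirrored arrangement of such cascades needs only $O(1)$ transforms. Signs alone need $\Omega(\log N)$ rounds, however they are arranged. The large key space noted in [1] thus saves exponentially many rounds.

The difficulty is that the output must carry the entropy of several permutations, so we must show that the rounds do not waste each other's randomness. Our main tool says that a small permutation-invariant set overlaps very little with a generic translate of itself. It forces the logarithm of the output density to shrink geometrically, after which a spectral bound finishes the proof. This order of argument, flattening and then a spectral estimate, follows Bourgain and Gamburd [17].

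Section 2 proves these two inequalities. Section 3 contains the main theorem and the lower bound. Applications and conclusions are in Sections 4 and 5.

## 2. INEQUALITIES OF RANDOM PERMUTATION

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The letters $P$, $H$ and $Z$ denote a uniform signed permutation, a Haar matrix and a standard Gaussian $N\times k$ matrix. Different copies are independent. A set is *symmetric* if every signed permutation of the rows preserves it. Constants $C,c>0$ may change from line to line and depend on the fixed parameters, but not on $N$. Throughout, $N$ is sufficiently large.

### 2.1. Sums of permuted matrices

Fix $k\ge1$ and $A\ge3$, and put

$$\Delta=N^{-2A-2},\qquad \Omega=N^2/\Delta,\qquad \kappa_0=N^{-1/(8k)}.$$

Let $\gamma$ be the law of $Z$. For $y\in\mathbb R^{N\times k}$ with rows $y_i$, let $\hat y(\omega)=N^{-1}\sum_i\cos\langle y_i,\omega\rangle$. We call $y$ *$\kappa$-generic* if

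$$|\hat y(\omega)-e^{-\kappa^2|\omega|^2/2}|\le N^{-1/4}\quad\text{for all }|\omega|\le\Omega .$$

A *step* is a matrix that is $\kappa$-generic for some $\kappa\in[\kappa_0,3\kappa_0]$. Let $\mathcal G$ be the set of $1$-generic matrices with $|y|^2=Nk$. A matrix is *typical* if it is within distance $1/N$ of $\mathcal G$. All these sets are symmetric.

**Theorem 1.** *There is an even integer $m=m(k,A)$ with the following property. Let $E,E'$ be Borel sets such that $E'$ consists of typical matrices and contains the $\Delta$-neighbourhood of $E$. For typical $y$ and steps $d_1,\dots,d_m$,*

$$\mathbb P\{P_0y+P_1d_1+\dots+P_md_m\in E\}\le e^{N^{1-c}}\gamma(E'). \tag{3}$$

*If $E$ is symmetric, then for every step $d$,*

$$\gamma\big(E\cap(E-d)\big)\le e^{N^{1-c}}\gamma(E')^{1+1/m}. \tag{4}$$

Comparing a permutation with independent sampling would lose a factor $e^N$, which is too much. We avoid this loss by the entropy method of Radhakrishnan [15], in the form that Luria [16] used for hypergraph matchings.

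**Lemma 1.** *Fix $n\ge2$. For $1\le i\le N$, let $K_i:\{1,\dots,N\}^n\to(0,\infty)$ have mean $p_i$. Suppose its mean is at most $L$ whenever two arguments are fixed, and $\epsilon=n^2L/N\le1$. For independent uniform permutations $\pi_l$,*

$$\mathbb E\prod_iK_i(\pi_1(i),\dots,\pi_n(i))\le \exp\big(CN\epsilon^{1/(2n)}\big)\prod_i(p_i+\sqrt\epsilon).$$

*Proof.* Let $\Sigma$ be the sum of the product over all $\pi=(\pi_1,\dots,\pi_n)$, and draw $\pi$ with probability proportional to its term. Then $\log\Sigma$ is the entropy of $\pi$ plus $\mathbb E\sum_i\log K_i(\pi(i))$.

Reveal the tuples $\pi(i)$ in decreasing order of independent uniform labels $u_i\in[0,1]$. Call a tuple $j$ available for $i$ if no $j_l$ has been revealed as a value of $\pi_l$ before $i$. The chain rule and Gibbs' inequality give

$$\log\Sigma\le\sum_i\mathbb E\log\sum_{j\text{ available for }i}K_i(j).$$

Condition on $\pi$ and $u_i$. If the positions $\pi_l^{-1}(j_l)$ are distinct and differ from $i$, then $j$ is available with probability $u_i^n$. The other tuples have total weight at most $N^n\epsilon$. By Jensen's inequality,

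$$\log\Sigma\le\sum_i\int_0^1\log\big(N^n(u^np_i+\epsilon)\big)\,du .$$

Now $u^np_i+\epsilon\le(u^n+\sqrt\epsilon)(p_i+\sqrt\epsilon)$ and $\int_0^1\log(u^n+\sqrt\epsilon)\,du\le-n+C\epsilon^{1/(2n)}$. Divide $\Sigma$ by $N!^n\ge(N/e)^{nN}$. $\square$

*Proof of Theorem 1.* Add $\tau Z$ to the sum in (3), where $\tau=\Delta/N$. Since $|\tau Z|\le\Delta$ with probability at least $1/2$, it suffices to bound the resulting density at a typical point $x$.

Let $\phi$ be the standard Gaussian density on $\mathbb R^k$, and $\phi_\tau$ the one with variance $\tau^2$. The density at $x$ is the expectation in Lemma 1, with $n=m+1$ and

$$K_i(j_0,\dots,j_m)=\mathbb E_\pm\,\phi_\tau\big(x_i\pm y_{j_0}\pm (d_1)_{j_1}\pm\dots\pm (d_m)_{j_m}\big).$$

Here $p_i=p(x_i)$, where $p$ has Fourier transform $e^{-\tau^2|\omega|^2/2}\,\hat y\,\hat d_1\cdots\hat d_m$.

Choose $m$ so that $(2N^{-1/4})^{m-2}(2\Omega)^k\le1/N$. Outside the ball $|\omega|\le\kappa_0^{-1}\log N$, the Gaussian factor times any $m-2$ of the $|\hat d_l|$ has integral at most $2/N$. The ball has volume at most $N^{1/6}/2$. Fourier inversion therefore allows $L=N^{1/6}$.

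On the ball, the transform of $p$ equals $e^{-(1+v)|\omega|^2/2}+O(N^{-1/4})$ with $v=O(\kappa_0^2)$. Hence $\sup|p-\phi|\le N^{-c}$. By Lemma 1, the density at $x$ relative to $\gamma$ is at most

$$e^{N^{1-c}}\prod_i\big(1+\epsilon_1/\phi(x_i)\big),\qquad \epsilon_1=N^{-c}.$$

Put $\ell^2=\log(1/\epsilon_1)$. A row with $|x_i|\le\ell$ contributes at most $C\sqrt{\epsilon_1}$ to the logarithm of this product. Any other row contributes at most $|x_i|^2$.

To bound the latter, take a smooth radial $\chi$ with values in $[0,1]$, equal to $1$ for $|u|\le1/2$ and to $0$ for $|u|\ge1$. The Fourier transform of $|u|^2\chi(u/\ell)$ has $L^1$ norm $O(\ell^2)$, and mass $O(1/N)$ on $|\omega|>N$. For $|\omega|\le N$, typicality gives $|\hat x(\omega)-e^{-|\omega|^2/2}|\le2N^{-1/4}$. It follows that $N^{-1}\sum_i|x_i|^2\chi(x_i/\ell)\ge k-N^{-c}$. Since $|x|^2=Nk+O(1)$, the rows with $|x_i|>\ell$ have total squared norm at most $N^{1-c}$. This proves (3).

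For (4), consider $\mathcal Kf(y)=\mathbb Ef(y+Pd)$, which is self-adjoint for Lebesgue measure. The symmetry of $E$, and Jensen's inequality for the spectral measure, give

$$\left(\frac{\operatorname{vol}(E\cap(E-d))}{\operatorname{vol}E}\right)^m=\left(\frac{\langle\mathcal K1_E,1_E\rangle}{\operatorname{vol}E}\right)^m\le\sup_{y\in E}\mathcal K^m1_E(y).$$

By symmetry again, $\mathcal K^m1_E(y)$ is the probability in (3) with all $d_l=d$. On typical matrices the density of $\gamma$ varies by a bounded factor, so (4) follows. $\square$

### 2.2. A spectral bound

We recall some facts from [20]. Irreducible representations $\rho$ of $\mathrm O(N)$ are indexed by Young diagrams $\lambda$. We call the number $t$ of boxes the *degree*. Those of degree $t$ occur in the traceless tensors of order $t$, so their squared dimensions sum to at most $N^{2t}$. A polynomial of degree at most $t_1$ on $\mathrm O(N)$ involves only representations of degree at most $t_1$.

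Suppose a random orthogonal $V$ satisfies $\|\mathbb E\rho(V)\|\le N^{-(B+3)t}$ in all degrees $1\le t\le t_1$, where $B\ge0$. The Fourier coefficients of a polynomial $p$ have norm at most $\mathbb E|p(H)|$, so Fourier inversion gives

$$|\mathbb Ep(V)-\mathbb Ep(H)|\le N^{-B}\,\mathbb E|p(H)|\qquad(\deg p\le t_1). \tag{5}$$

Call $G\in\mathrm O(N)$ *spread* if, for every $j$, all its $j\times j$ submatrices have norm at most $\sqrt{j/N}\log^3N$. Let $\Pi=\mathbb E\rho(P)$, an orthogonal projection, and let $t_0=\lfloor N/\log^{25}N\rfloor$.

**Theorem 2.** *Let $G$ be spread, let $\rho$ have degree $t\ge1$, and put $\eta=\|\Pi\rho(G)\Pi\|$.*

*(i) If $t\le t_0$, then $\eta\le(t/N)^{t/8}$.*

*(ii) If $t_0<t\le N^B$ and the diagram has at most $N/4$ rows, then $\eta\le\exp(-N/\log^{C_B}N)$, where $C_B$ depends only on $B$.*

*Proof of (i).* Let $v$ be a unit traceless tensor of order $t$ fixed by all signed permutations. Its entry at $(i_1,\dots,i_t)$ depends only on the partition $\pi$ of $\{1,\dots,t\}$ that records equal indices. It vanishes unless all blocks are even, so we may take $t$ even.

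If $\pi$ has $j$ blocks, let $v_\pi$ be this entry times $\sqrt{N!/(N-j)!}$. Let $e_j$ be the sum of $|v_\pi|^2$ over such $\pi$, so that $\sum_je_j=1$. If $b$ is a block of size two, the vanishing of the trace over $b$ reads

$$\sqrt{N-j+1}\;v_\pi=-\sum_{b'\ne b}v_{\pi[b\cup b']},$$

where $\pi[b\cup b']$ merges the two blocks. By Cauchy–Schwarz,

$$\frac N2|v_\pi|^2\le2t\sum_{b'\neq b}\frac{|v_{\pi[b\cup b']}|^2}{|b\cup b'|}.$$

Sum over $(\pi,b)$. Each $\pi$ has at least $2j-t/2$ blocks of size two. A partition with $j-1$ blocks $b''$ receives total weight at most $\sum_{b''}\binom{|b''|}2/|b''|\le t/2$. Thus

$$e_j\le \frac{t^2}{N(j-t/4)}\,e_{j-1}\qquad(j>t/4).$$

Consequently $e_{\lfloor t/4\rfloor+i}\le(2t^2/N)^i/i!\le e^{2t}(t/N)^i$. Since $\binom Nj\le e^t(N/t)^j$, we obtain $\binom Nje_j\le e^{3t}(N/t)^{t/4}$ for all $j$.

Let $v^{I}$ be the part of $v$ whose set of indices is exactly $I$. Permutation invariance gives

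$$\sum_I|v^I|=\sum_j\Big(\tbinom Nje_j\Big)^{1/2}\le C^t(N/t)^{t/8}.$$

Between two such parts, $G^{\otimes t}$ has norm at most $(t/N)^{t/2}\log^{3t}N$. Hence $\eta\le(Ct\log^{12}N/N)^{t/4}\le(t/N)^{t/8}$. $\square$

Part (ii) needs a concentration inequality. A representation with at most $N/4$ rows remains irreducible on $\mathrm{SO}(N)$. Let $L_{ab}=d\rho(e_ae_b^T-e_be_a^T)$. The Casimir identity is

$$\sum_{a<b}L_{ab}^*L_{ab}=N\sigma^2I,\qquad N\sigma^2=\sum_i\lambda_i(\lambda_i+N-2i),$$

so $t/2\le\sigma^2\le2t^2$. Let $\mu=(\mu_j)_{j\le N/2}$ be a joint eigenvalue of the operators $-iL_{2j-1,2j}$, chosen uniformly with multiplicity. Its law is invariant under signed permutations, and $\mathbb E\mu_1^2=2\sigma^2/(N-1)$. Write $\theta(g)=|g-I|/\sqrt N$.

**Lemma 2.** *If $\varphi$ is real and $\xi$-Lipschitz for the $\ell_1$ norm, then for every integer $q\ge1$,*

$$\big(\mathbb E|\varphi(\mu)-\mathbb E\varphi(\mu)|^{2q}\big)^{1/(2q)}\le C\xi\sigma\sqrt q. \tag{6}$$

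*If $g\in\mathrm{SO}(N)$ has rotation angles at most $\xi$, and $\xi^2(1+\sigma^2/N)\le c$, then*

$$|\operatorname{tr}\rho(g)|/\dim\rho\le3\exp\big(-c\,\sigma^2\theta(g)^4/\xi^2\big). \tag{7}$$

*Proof.* We use the moment inequality of Huang and Tropp [21]. For a smooth Hermitian-matrix-valued function $\Psi$ on $\mathrm{SO}(N)$, with normalized trace $\overline{\operatorname{tr}}$ and derivatives $\partial_a$ along an orthonormal frame,

$$\big(\mathbb E\,\overline{\operatorname{tr}}\,|\Psi-\mathbb E\Psi|^{2q}\big)^{1/(2q)}\le C\sqrt{q/N}\,\sup\Big\|\sum_a(\partial_a\Psi)^2\Big\|^{1/2}.$$

Regard $\varphi$ as an operator that is scalar on each weight space, and take $\Psi(g)=\rho(g)\varphi\rho(g)^*$. By Schur's lemma, the left side is that of (6).

The sum $\sum[L_{ab},\varphi]^*[L_{ab},\varphi]$ is unchanged if we pass to an orthonormal basis of Cartan elements and root vectors $L_\alpha$. The Cartan elements commute with $\varphi$. Each $L_\alpha$ shifts weights by at most $2$ in $\ell_1$, and $L_\alpha^*L_\alpha$ preserves weight spaces. So the sum is at most $4\xi^2N\sigma^2I$, which proves (6).

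Taking $\varphi=\sum_j\mu_j$ and $q=2$, and using the symmetry of $\mu$, gives $\mathbb E\mu_1^2\mu_2^2\le C\sigma^4/N^2$. On an irreducible $\mathrm{SO}(4)$ component, $u_\pm=(\mu_1\pm\mu_2)/2$ are independent and uniform on sets of the form $\{-j,-j+1,\dots,j\}$. Such a variable satisfies $\mathbb Eu^4=\frac94\operatorname{Var}(u^2)+\frac14\mathbb Eu^2$. Since $\mu_1\mu_2=u_+^2-u_-^2$,

$$\mathbb E\mu_1^4\le18\,\mathbb E\mu_1^2\mu_2^2+2\,\mathbb E\mu_1^2\le C(1+\sigma^2/N)\,\mathbb E\mu_1^2 .$$

Let $x_j$ be the angles of $g$, and now take $\varphi=\sum_j\sin^2(x_j\mu_j)$, which is $\xi$-Lipschitz. From $\sin^2u\ge u^2-u^4/3$ we get $\mathbb E\varphi\ge\sigma^2\theta(g)^2/2$. The normalized trace equals $\mathbb E\prod_j\cos(x_j\mu_j)$, whose modulus is at most $\mathbb Ee^{-\varphi/2}$. Bound $\mathbb P\{\varphi\le\mathbb E\varphi/2\}$ by (6), and use $\theta(g)\le\xi$, to obtain (7). $\square$

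*Proof of Theorem 2(ii).* We use Solovay–Kitaev commutators, as in the spectral estimates of Varjú [18]. Random conjugation will keep the losses polylogarithmic in $N$. For gaps in all representations of other walks, see [19].

*Step 1: setup.* Let $v$ be a unit eigenvector of $\Pi\rho(G)^*\Pi\rho(G)\Pi$ with eigenvalue $\eta^2>0$. Let $V$ be a product of $n_0=\lceil\log^2N\rceil$ independent copies of $PG^TP'GP''$. By (i) and (5),

$$\mathbb Ep(V)\le2\,\mathbb Ep(H)\quad\text{for all polynomials }p\ge0\text{ of degree at most }t_0. \tag{8}$$

Put $\zeta=\eta^{4n_0}$ and $\psi(g)=\mathbb E\langle\rho(V^TgV)v,v\rangle$. Since $\mathbb E\rho(V)v=\sqrt\zeta\,v$, Jensen's inequality shows that any i.i.d. orthogonal matrices $h_1,h_2$ satisfy

$$\zeta\,|\mathbb E\rho(h_1)v|^2\le\mathbb E_V\big|\mathbb E[\rho(h_1)]\,\rho(V)v\big|^2=\mathbb E\psi(h_1^{-1}h_2). \tag{9}$$

Let $C_1\ge16$ be the absolute constant found in Step 2, and let $C_2=C_2(B)$ be large. Set

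$$J=\lceil C_2\log\log N\rceil,\qquad R_*=C_1^{2J+2},\qquad q=\lfloor\min(t_0/8,\,N/R_*^2)\rfloor .$$

It suffices to contradict

$$(\zeta/8)^{9^{J+1}}\ge\exp(-q/R_*^5), \tag{10}$$

because $n_0$, $9^J$, $R_*$ and $N/q$ are bounded by powers of $\log N$. Assume (10).

*Step 2: two operations.* Suppose $\theta=\theta(g)\le1/32$ and $\|g-I\|\le R\theta$ with $R\le R_*$. Let $g_i=V_i^TgV_i$ for independent copies $V_i$ of $V$. Each of the following fails with probability at most $e^{-q}$.

(a) The matrices $h=g_1^{-1}g_2$ and $h=g_1g_2^{-1}$ satisfy $1.2\,\theta\le\theta(h)\le2\theta$ and $\|h-I\|\le2R\theta$.

(b) For a fixed $h$ with the bounds in (a), the matrix $g'=(g_1^{-1}hg_1)^{-1}(g_2^{-1}hg_2)$ satisfies $\theta^2/C_1\le\theta(g')\le C_1\theta^2$ and $\|g'-I\|\le C_1R\theta^2$.

To see this, first let the $V_i$ be Haar. Put $\beta=\operatorname{tr}g/N=1-\theta^2/2$. In (a), $\mathbb E\theta(h)^2=2(1-\beta^2)$, and the upper bounds are deterministic.

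In (b), Schur's lemma shows that averaging $g_1^{-1}hg_1$ multiplies the skew part and the traceless symmetric part of $h$ by the corresponding normalized characters of $g$. Both characters equal $\beta^2+O(\theta^2/N)$. Hence $\mathbb E\theta(g')^2$ lies between two absolute multiples of $\theta^4$.

A $1$-Lipschitz function on either component of $\mathrm O(N)$ deviates from its mean by $O(\sqrt{q/N})$ in $L^{2q}$ [22]. The functions $\theta(h)^2/\theta^2$ and $\theta(g')^2/\theta^4$ are $CR^4N^{-1/2}$-Lipschitz in each $V_i$. They are polynomials of degree at most four in each $V_i$, so their means on the components agree. Thus they deviate from their means by $o(1)$ in $L^{2q}$.

For the operator norm, note that

$$\|g_i^{-1}hg_i-h\|\le\|(h-I)V_i^T(g-I)\|+\|(g-I)V_i(h-I)\| .$$

For a square standard Gaussian $\Gamma$, Chevet's inequality [23] gives $\mathbb E\|M_1\Gamma M_2\|\le C(\|M_1\||M_2|+|M_1|\|M_2\|)$. Conditioning on the polar factor of $\Gamma$ gives the same bound for $\sqrt N H$. With concentration, each term above has $L^{2q}$ norm at most $CR\theta^2+C\sqrt{q/N}R^2\theta^2\le CR\theta^2$.

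Finally, (8) transfers these moments to the actual $V_i$, one at a time. For operator norms use $\|M\|^{2q}\le\operatorname{tr}(M^TM)^q\le N\|M\|^{2q}$. Markov's inequality yields (a) and (b).

*Step 3: descent towards the identity.* Suppose also that $|\psi(g)|\ge a$, and let $\mathcal A=\mathbb E\rho(g_1)$. Then $|\mathcal Av|\ge a$, so (9) gives $\mathbb E\psi(g_1^{-1}g_2)\ge\zeta a^2$. Also,

$$a^4\le|\mathcal A^*\mathcal Av|^2\le\mathbb E|\mathcal A^*\rho(g_1)v|^2=\mathbb E\langle\rho(g_1^{-1}hg_1)v,v\rangle,\qquad h=g_2g_3^{-1}.$$

Assume $\zeta a^8/8\ge e^{-q}$. Then some $h$ with the bounds in (a) has $|\mathbb E\rho(g_1^{-1}hg_1)v|\ge a^4/2$. For this $h$, (9) gives $\mathbb E\psi(g')\ge\zeta a^8/4$. So each operation has an outcome that obeys its bounds and has $|\psi|\ge\zeta a^8/8$. Each multiplies $R$ by at most $C_1^2$.

Let $\theta_*=c_1\sqrt q/(R_*\sigma)$, where $c_1$ is a small absolute constant. Then $N^{-B}\le\theta_*=o(1)$. Taking square roots backwards, we find a sequence $\theta_{j+1}=4C_1\theta_j^2$ of length $O(\log\log N)$ that starts at some $\theta_0\in[1/(8C_1),1/(4C_1)]$ and ends at $\theta_*$.

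To start, apply (9) to uniform signs on $\lceil\theta_0^2N\rceil$ coordinates. These fix $v$. By Hoeffding's inequality and (10), some sign matrix $g$ has $\theta(g)\in[\theta_0,2\theta_0]$ and $|\psi(g)|\ge\zeta/8$. For it, $R\le C_1^2$.

One operation (b), followed by boundedly many operations (a), leads from $[\theta_j,2\theta_j]$ into $[\theta_{j+1},2\theta_{j+1}]$. At most $J$ operations are needed in all, and (10) ensures $\zeta a^8/8\ge e^{-q}$ throughout. We reach $g$ with

$$\theta_*\le\theta(g)\le2\theta_*,\qquad\|g-I\|\le R_*\theta(g),\qquad|\psi(g)|\ge(\zeta/8)^{9^J}. \tag{11}$$

*Step 4: contradiction.* Write $g=e^K$ with $K$ skew and $\|K\|\le\xi:=8c_1\sqrt q/\sigma$. For orthogonal $O$, replace $\rho(O^TgO)v$ by the first $q$ terms of its exponential series. The squared error is at most

$$|d\rho(O^TKO)^qv|^2/q!^2.$$

This is a nonnegative polynomial of degree at most $4q$ in $O$. By Schur's lemma and (6), its Haar mean is at most $(C\xi\sigma/\sqrt q)^{2q}\le e^{-q}$.

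Take $O=V_1V$ and average the truncated series over $V_1$. Apply (8) in $V$, both to the squared norm of this average and to the error bound. With (9), this gives

$$\zeta|\psi(g)|^2\le\mathbb E|\mathcal A\rho(V)v|^2\le8\,\mathbb E|\mathcal A\rho(H)v|^2+Ce^{-q}=8\,\frac{\mathbb E\operatorname{tr}\rho(g_1^{-1}g_2)}{\dim\rho}+Ce^{-q}.$$

Since $\sigma^2\ge4q$ and $q\le N$, we have $\xi^2(1+\sigma^2/N)\le Cc_1^2$. The angles of $g_1^{-1}g_2$ are at most $\xi$. By (a) and (7), the right side is at most $C\exp(-cq/R_*^4)$. This contradicts (10) and (11). $\square$

## 3. PERFORMANCE ANALYSIS

The only properties of the real matrix $F$ that we need are

$$F^TF=I,\qquad\max_{i,j}|F_{ij}|\le\sqrt{c_0/N}. \tag{12}$$

Let $s=\lceil N^{1-1/(4k)}\rceil$, and let $D_0$ be the diagonal matrix that negates the first $s$ coordinates.

**Theorem 3.** *Fix $k\ge1$, $A\ge3$ and $c_0$, and let $m$ be as in Theorem 1. There are integers $C_0,N_0$ such that, for $N\ge N_0$, every $F$ satisfying (12) and every $X\in\mathbb R^{N\times k}$ with $X^TX=NI$,*

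$$d_{\rm TV}\big(UX+N^{-A}Z,\;HX+N^{-A}Z\big)\le N^{-A} \tag{13}$$

*in each of the following cases.*

*(i) Independent keys: $U=U_r$ with $r\ge C_0\log\log N$.*

*(ii) Mirrored keys: $U=V_{m+1}(V_mD_0V_m^T)\cdots(V_1D_0V_1^T)V_0$, where the $V_l$ are independent copies of $U_{C_0}$.*

Some noise is unavoidable in (13), because $UX$ is discrete. We first show that boundedly many rounds produce generic matrices. Note that a product of independent cascades is again a cascade.

**Lemma 3.** *The matrix $FPF$ is spread, except with probability $N\exp(-c\log^6N)$.*

*Proof.* We use the main lemma of Rudelson and Vershynin [24]. Let $a_1,\dots,a_N\in\mathbb R^{2N}$ have entries bounded by $\sqrt{c_0}$, and let $\epsilon_i$ be independent signs. Then

$$\mathbb E\max_{|I|\le2j}\Big\|\sum_i\epsilon_i(a_i)_I(a_i)_I^T\Big\|\le C\sqrt j\,\log^2N\,\Big\|\sum_ia_ia_i^T\Big\|^{1/2}.$$

Conditionally on the underlying permutation, $FPF=F\operatorname{diag}(\epsilon)F'$, where $F'$ satisfies (12). Let $a_i/\sqrt N$ be column $i$ of $F$ followed by row $i$ of $F'$. Then $\|\sum_ia_ia_i^T\|\le2N$, so the largest norm of a $j\times j$ submatrix of $FPF$ has mean at most $C\sqrt{j/N}\log^2N$.

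This maximum is a convex, $\sqrt{c_0j/N}$-Lipschitz function of $\epsilon$. Apply Talagrand's convex concentration inequality [23] and sum over $j$. $\square$

Condition on the odd-numbered permutations of $U_{2r}$. By Lemma 3, except with superpolynomially small probability,

$$\mathbb E\rho(U_{2r})=\Pi\rho(G_r)\Pi\cdots\Pi\rho(G_1)\Pi\quad\text{with every }G_i\text{ spread}. \tag{14}$$

By Theorem 2(i), (5) then holds conditionally for $t_1=\sqrt N$ and any given $B$, once $r$ is a large constant.

**Lemma 4.** *For every $B$ there is $r_B$ such that, for $r\ge r_B$ and $a,b\in\mathbb R^N$ with $|a||b|\le N^B$,*

$$\big|\mathbb Ee^{ia^TU_rb}-\mathbb Ee^{ia^THb}\big|\le N^{-B}.$$

*Proof.* Extra rounds can be absorbed into $b$, so it suffices to find one $r$. Put $\lambda=|a||b|/\sqrt N$, and let $B'$ be a large constant.

Suppose $\lambda\le N^{1/5}$, and let $q=2\lfloor\sqrt N/2\rfloor$. After $q$ terms of the exponential series, the remainder is at most $(a^TU_rb)^q/q!$. This polynomial has Haar mean at most $(C\lambda/\sqrt q)^q\le e^{-q}$. Applying (5) to it and to the truncated series gives error $N^{-B'}$ in boundedly many rounds.

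For $\lambda\ge N^{1/20}$, the Haar expectation is smaller than any power of $1/N$. This follows by repeated integration by parts against the density of $\sqrt NH_{11}$, which is proportional to $(1-u^2/N)^{(N-3)/2}$.

Now let $\lambda>N^{1/5}$. Write the cascade as $U''DU'$, where $D$ has uniform signs on $\lceil N^{4/5}\rceil$ fixed coordinates. With an independent copy $D'$, Cauchy–Schwarz gives Weyl's differencing inequality

$$\big|\mathbb Ee^{ia^TU''DU'b}\big|^2\le\mathbb Ee^{ia^TU''b'},\qquad b'=(D-D')U'b .$$

Apply (5) to central moments of $|b'|^2$, given $D$ and $D'$. It shows that $|b'|$ is within a constant factor of $N^{-1/10}|b|$, except with probability $N^{-B'}$. The new value of $\lambda$ then lies in $[N^{1/20},\lambda N^{-1/20}]$.

After at most $20B$ repetitions we are in the first case with $\lambda\ge N^{1/20}$. Each repetition takes a square root of the error, so it suffices to choose $B'$ large in terms of $B$. $\square$

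**Lemma 5.** *For every $B$ there is $r_1$ with the following property. Let $V,U'$ be cascades of at least $r_1$ rounds. Let $O$ be a random orthogonal matrix such that $(V,O)$ is independent of $U'$. Let $T$ be a coordinate projection of rank $j\ge N^{0.7}$, and let $x\in\mathbb R^{N\times k}$ satisfy $\|x^Tx/N-I\|\le1/N$. Then, except with probability $N^{-B}$, the matrix $d=VTOU'x$ satisfies*

$$|\hat d(\omega)-e^{-j|\omega|^2/(2N)}|\le\tfrac12N^{-1/4}\quad\text{for all }|\omega|\le2\Omega .$$

*Proof.* Fix $\omega$ and a large constant $q$. The $2q$-th power of the difference is a combination of terms $e^{ia^Td\omega}$ with $|a|\le2q$. Its coefficients have absolute sum at most $4^q$. By Lemma 4 we may replace $U'$ by a Haar matrix $H'$, which absorbs $O$, and then $V$ by $H$. For large $r_1$ the mean changes by at most $N^{-q}$.

Now $d\omega$ is distributed as $\lambda w$, where $w\in\mathbb R^N$ is standard Gaussian and $\lambda=|TH'x\omega|/|w|$. Except with probability $e^{-N^c}$, we have $\lambda=\sqrt{j/N}\,|\omega|(1+O(N^{-1/3}))$. Also, by Hoeffding's inequality and a net, $N^{-1}\sum_i\cos(\lambda' w_i)$ is then within $N^{-1/3}$ of $e^{-\lambda'^2/2}$ for all $0\le\lambda'\le4\Omega$.

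The $2q$-th moment is therefore at most $(CN^{-1/3})^{2q}$. The difference is $C$-Lipschitz in $\omega$, so Markov's inequality and a net of polynomial size finish the proof. $\square$

*Proof of Theorem 3.* Put $B=2A+2$ and take $r_1$ from Lemma 5. Call an event *negligible* if it has probability $O(N^{-B})$. Set

$$b=(1+N^{-2A})^{-1/4},\qquad x=bX+\sqrt{1-b^2}\,Z .$$

Outside a negligible event, $|x-X|\le N^{-2}$, so Lemma 5 applies conditionally on $x$.

We follow $Y=Ox$, where $O$ is the part of $U$ applied so far. It will always begin with at least $r_1$ rounds that are independent of its other factors. Lemma 5 with $T=I$ shows that $OX\in\mathcal G$ outside a negligible event.

Let $f$ be the density of $Y$ relative to $\gamma$. Since $Y$ is a Gaussian mixture, on the ball $|y|^2\le2Nk$ the function $\log f$ is at most $CN\log N$ and is $N^{2A+1}$-Lipschitz. For a level $\Lambda'$ and $i=0,1,2$, define

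$$E_i=\{y:\ \operatorname{dist}(y,\mathcal G)\le(i+1)N^{-2},\ f(y)>e^{\Lambda'-i}\}. \tag{15}$$

These sets consist of typical matrices, $E_{i+1}$ contains the $\Delta$-neighbourhood of $E_i$, and $\gamma(E_2)\le e^{2-\Lambda'}$.

Let $\mathcal Z$ be a $1/\Omega$-net of the matrices of norm at most $N$ supported on the first $s$ rows. We may take $|\mathcal Z|\le(3N\Omega)^{sk}\le e^{N^{1-c}}$.

*Step 1: flattening with independent keys.* Let $Y_0=U_rx$, with $r\ge r_1$, have density $f_0$. Let $Y=VY_0$, where $V$ is a further cascade of $r_1$ rounds. The sets (15) for $Y$ are symmetric. Put

$$\alpha=\mathbb P\{f_0(Y_0)\le e^\Lambda,\ VY_0\in E_0\}.$$

Let $D$ have uniform signs on the first $s$ coordinates. Both $f_0$ and the law of $Y_0$ are invariant under $D$. Inserting $D$ and applying Cauchy–Schwarz gives

$$\alpha^2\le\mathbb P\{f_0(Y_0)\le e^\Lambda,\ VY_0\in E_0,\ VDY_0\in E_0\}.$$

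The two outputs differ by $V(D-I)Y_0$. Outside a negligible event, $D-I=-2T$ with $T$ of rank between $s/4$ and $s$, and Lemma 5 applies. Round $(D-I)Y_0$ to $z\in\mathcal Z$. Then $Vz$ is a step, and $VY_0+Vz\in E_1$.

Take a union bound over $z$, replace the law of $Y_0$ by $e^\Lambda\gamma$, and use the rotation invariance of $\gamma$. By (4),

$$\begin{aligned}\alpha^2&\le CN^{-B}+e^\Lambda|\mathcal Z|\sup_{d\text{ step}}\gamma\big(E_1\cap(E_1-d)\big)\\&\le CN^{-B}+\exp\big(\Lambda+N^{1-c}-(1+1/m)\Lambda'\big).\end{aligned}$$

Choose $\Lambda'=(\Lambda+2N^{1-c})/(1+1/m)$. Then

$$\mathbb P\{f(Y)>e^{\Lambda'}\}\le\mathbb P\{f_0(Y_0)>e^\Lambda\}+CN^{-B/2}.$$

Start from $\Lambda=CN\log N$. After $O(\log\log N)$ repetitions,

$$\mathbb P\{f(Y)>e^{\Lambda_*}\}=o(N^{-A}),\qquad\Lambda_*=N/\log^{C_B}N, \tag{16}$$

where $C_B$ comes from Theorem 2(ii).

*Step 2: flattening with mirrored keys.* Let $Y_0=V_0x$, $Y_l=V_lD_0V_l^TY_{l-1}$ and $Y=Y_m$. Then

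$$Y=Y_0+\sum_{l=1}^mV_l(D_0-I)V_l^TY_{l-1}.$$

Lemma 5 applies to each summand, with $U'=V_0$ and $V=V_l$. Outside a negligible event, $Y\in E_0$ therefore implies the following for some $z_1,\dots,z_m\in\mathcal Z$: the matrix $Y_0$ is typical, each $V_lz_l$ is a step, and $Y_0+\sum_lV_lz_l\in E_1$.

For fixed $z_l$, these $m+1$ matrices are independent, and their laws are invariant under signed permutations. By (3),

$$\mathbb P\{Y\in E_0\}\le CN^{-B}+|\mathcal Z|^m\exp(N^{1-c}+2-\Lambda').$$

Taking $\Lambda'=\Lambda_*$ gives (16) again.

*Step 3: the last rounds.* In either case, apply $2r$ further independent rounds, where $r$ is a large constant, and condition as in (14). Let $\mathcal U$ be their action on densities. Let $\mathcal N$ be the Ornstein–Uhlenbeck operator, which corresponds to $y\mapsto by+\sqrt{1-b^2}Z'$. It commutes with rotations. Let $\bar f$ be the Haar average of $f$.

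Then $\mathcal N\mathcal Uf$ and $\mathcal N\bar f$ are the densities of the two matrices in (13), each multiplied by $b^2$. We must bound their distance in $L^1(\gamma)$.

By (16), at a cost $o(N^{-A})$ we may replace $f$ by $f1_{\{f\le e^{\Lambda_*}\}}$. Then $\|f\|_1\le1$ and $\|f\|_2\le e^{\Lambda_*/2}$. Write $f-\bar f=\sum_{t\ge1}f^{(t)}$, where $f^{(t)}$ collects the representations of degree $t$. Only diagrams with at most $k$ rows occur.

- **Degrees $t>N^B$.** These components are orthogonal to all polynomials of degree at most $N^B$. So $\mathcal N$ contracts their sum in $L^2$ by $b^{N^B}\le e^{-cN^2}$.

- **Degrees $t_0<t\le N^B$.** By Theorem 2(ii), $\mathcal U$ contracts their sum in $L^2$ by $e^{-\Lambda_*}$.

- **Degrees $t\le t_0$.** Almost every orbit $\mathrm O(N)y$ is a Stiefel manifold. On it, the components of degree $t$ are restrictions of polynomials of degree $t$ [25], so they span a space of dimension at most $\binom{Nk+t}t$. The reproducing kernel of this space is constant on the diagonal. Hence the projection onto it has norm at most $\binom{Nk+t}t^{1/2}$ from $L^1$ to $L^2$ of the orbit. Apply Theorem 2(i) and integrate over orbits to get
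$$\sum_{t\le t_0}\|\mathcal Uf^{(t)}\|_1\le\sum_{t\le t_0}(t/N)^{rt/8}(CN/t)^{t/2}\le N^{-B}.$$

The total is $o(N^{-A})$. Further independent rounds cannot increase the distance, so (13) follows. $\square$

The next bound shows that the saving comes from the permutations.

**Theorem 4.** *Fix $k$ and $A$. Suppose a random orthogonal $U$ takes at most $2^n$ values, and the distance in (13) is at most $1/2$ for some $X$ with $X^TX=NI$. Then*

$$n\ge kAN\log_2N-O(N).$$

*In particular, a product of fixed orthogonal matrices and $r$ random diagonal sign matrices, however correlated, needs $r\ge kA\log_2N-O(1)$.*

*Proof.* Let $E$ be the union of the balls of radius $2N^{-A}\sqrt{Nk}$ around the possible values of $UX$. It contains $UX+N^{-A}Z$ with probability $1-o(1)$.

Given the preceding columns, each column of $HX$ is uniform on a sphere of radius $\sqrt N$ and dimension at least $N-k$. Hence $HX+N^{-A}Z$ lies in $E$ with probability at most $o(1)+2^n(CN^{-A})^{k(N-k)}$. This must be at least $1/2-o(1)$. For sign matrices, $n\le rN$. $\square$

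When $F$ and $F^T$ cost $O(N\log N)$ operations, the independent cascade costs $O(N\log N\log\log N)$ and the mirrored one costs $O(N\log N)$. The latter has a key of $O(N\log N)$ bits, which matches Theorem 4 up to a factor depending on $k$, $A$ and $c_0$. Its running time has the same order as Kac's walk for $k=1$ [12]. For fixed $k\ge2$, it is smaller by a factor $\log N$ than the bound in [14].

## 4. APPLICATIONS

Any $k$ vectors are linear combinations of the columns of some $X$ with $X^TX=NI$. Theorem 3 therefore applies to arbitrary inputs chosen independently of the key. Let $U$ be either of its two operators.

*Application 1: dimension reduction.* Use Theorem 3 with $A+1$ in place of $A$, couple the two noisy outputs, and remove the noise. For any unit vectors $x_1,\dots,x_k$, this gives a coupling of $U$ and $H$ with

$$\mathbb P\Big\{\max_i|Ux_i-Hx_i|>N^{-A}\Big\}\le N^{-A}.$$

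So every probability bound for (1) that involves $k$ inputs also holds for $\Phi=\sqrt{N/M}\,SU$, up to an added probability $N^{-A}$ and a displacement $N^{1/2-A}$ of the outputs. This is true for all $M\le N$, and the Haar constants are retained. Since $A$ is arbitrary, a union bound covers polynomially many tuples.

For example, for $Q\le N^{O(1)}$ points, plain sampling attains the JL dimension $M=O(\epsilon^{-2}\log Q)$. This is the order suggested in [1], obtained here for the cascade rather than for one round.

*Application 2: secrecy.* Bianchi, Bioglio and Magli [26] showed that a Gaussian projection, used once, reveals only the energy of a signal. Theorem 3 gives a fast counterpart.

Use one key for $k$ signals of norm at most one, and add Gaussian noise of standard deviation $N^{-A}$ to every output coordinate. Under $H$, the law of the output depends only on the Gram matrix of the signals. Under $U$, two batches with the same Gram matrix therefore give outputs at total variation distance at most $2N^{-A}$. This holds against computationally unbounded observers, and it survives any later sampling or quantization.

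## 5. CONCLUSIONS

For a fixed number of inputs and a fixed inverse-polynomial precision, signed permutations and any real orthogonal transform with entries $O(N^{-1/2})$ simulate a Haar rotation. They do so in $O(\log\log N)$ independent rounds, or in $O(1)$ mirrored rounds. Sign flipping alone needs $\Omega(\log N)$ rounds.

The results are asymptotic, with large constants, and the proofs use the signs as well as the permutations. We have not determined whether boundedly many independent rounds suffice, nor the best dependence on $k$ and $A$.
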